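# Tight Bounds for Policy Iteration on Average-Reward Deterministic MDPs with Rewards of Small Bit-size

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem by repeatedly switching states to improving actions. Mukherjee and Kalyanakrishnan (2025) showed that, under average reward, every run of PI on a deterministic problem with $n$ states and $b$-bit rewards has $O(n^5 4^b)$ iterations. They asked whether the dependence on $b$ can be improved. We determine the average-reward worst case up to constant factors, for $1\le b\le n/\mathrm{polylog}(n)$.

When the improving switches may be chosen freely, their bound is tight in both parameters. For Howard's PI, which keeps the current action on ties, the answer depends on which of two standard forms is used. The worst case is $\Theta(n^3 2^b)$ if gains are improved before biases, and $\Theta(n^3 2^b/(b+\log n))$ if both are improved together. All three lower bounds need only two actions per state. For rewards in $\{0,1\}$, the worst cases are $\Theta(n^5)$, $\Theta(n^3)$ and $\Theta(n^3/\log n)$.

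## 1 Introduction

A Deterministic Markov Decision Problem (DMDP) is a directed multigraph on $n$ *states*. Each state has $k$ outgoing edges, its *actions*, and each edge $e$ carries a *reward* $R(e)$. A *policy* selects one edge at every state. An agent following a policy eventually goes round a cycle, whose mean reward is the *gain* of the agent's starting state. Under the **average reward** criterion, we seek a policy that maximises every gain. This is the maximum mean cycle problem (Karp 1978).

Policy Iteration (PI) evaluates the current policy, switches some states to improving actions, and repeats. Howard's PI (HPI) makes these switches greedily and in parallel (Howard 1960). It is among the fastest methods for the problem in experiments (Dasdan 2004), although it can take exponentially many iterations when rewards are exponentially large (Zhong and Ye 2026). We ask how many iterations are needed when rewards are small.

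### 1.1 Bit-size of rewards

Following Mukherjee and Kalyanakrishnan (2025), a DMDP has bit-size at most $b$ if, after positive scaling and shifting, its rewards lie in $\{0,1,\dots,W\}$, where $W=2^b-1$. Those authors prove two bounds in terms of $b$. One is a subexponential bound for HPI under discounting. The other, their Proposition 1.1, is our subject.

**Proposition 1.1** (Mukherjee and Kalyanakrishnan). *Under average reward, every run of PI on an $n$-state DMDP of bit-size at most $b$ has $O(n^5 4^b)$ iterations.*

The proof multiplies three counts: $n$ states, $O(n^2W)$ gains per state, and $O(n^2W)$ biases per gain. One might expect that no single run can exhaust all three. We show that one can, up to a constant factor.

### 1.2 Bounds and proof sketches

There is an absolute constant $c$ such that the following theorems hold for all sufficiently large $n$ and all
$$1\le b\le n/(\log n)^c. \tag{1}$$
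Worst cases range over all $n$-state DMDPs of bit-size at most $b$ and all initial policies. The upper bounds hold for every $k$, and the lower bounds hold with $k=2$. Section 2 specifies the algorithms.

**Theorem 1.2.** *Under average reward and (1), the worst-case number of iterations is*

1. *$\Theta(n^3 2^b)$ for gain-first HPI;*
2. *$\Theta\big(n^3 2^b/(b+\log n)\big)$ for lexicographic HPI.*

**Theorem 1.3.** *Under average reward and (1), the longest run of PI, over all choices of improving switches, has $\Theta(n^5 4^b)$ iterations.*

For the lower bounds in Theorem 1.2, we make HPI visit a constant fraction of all possible cycle means. Two programmable cycles take turns to overtake each other. Their lengths and rewards come from a Boolean circuit that computes the next fraction in sorted order, and HPI itself evaluates this circuit. We then make each overtaking slow.

The logarithm in part 2 arises because a best cycle that survives many iterations must be locally optimal. We show that few means belong to locally optimal cycles.

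For Theorem 1.3, we attach a counter that is reset whenever the gain changes. For a constant fraction of the gains, it takes $\Omega(n^2W)$ steps, each of which lets $\Omega(n)$ further states switch.

## 2 Background

We divide rewards by $W$, so that they are multiples of $1/W$ in $[0,1]$. The *weight* of a walk $\omega$ at gain $g$ is $w(\omega)=R(\omega)-g|\omega|$. We allow states with one action, since duplicating that action changes nothing.

### 2.1 Policy Iteration

**Policy evaluation.** Let $g^\pi(s)$ be the gain of $s$ under $\pi$. The *bias* $h^\pi$ is zero at the least-indexed state of each cycle of $\pi$. It satisfies $h^\pi(s)=R(e)-g^\pi(s)+h^\pi(s')$ on each selected edge $e=(s,s')$. For any state $s$ and any edge $e=(s,s')$, put
$$V^\pi(s)=\big(g^\pi(s),h^\pi(s)\big),\qquad Q^\pi(e)=\big(g^\pi(s'),\,R(e)-g^\pi(s')+h^\pi(s')\big).$$
These pairs are ordered lexicographically.

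**Policy improvement.** The edge $e$ is *improving* if $Q^\pi(e)>V^\pi(s)$. An improving edge is *gain-improving* if $g^\pi(s')>g^\pi(s)$, and *bias-improving* otherwise.

If gain-improving edges exist, PI switches a nonempty set of states to such edges. This is a *gain iteration*. Otherwise it does the same with bias-improving edges, in a *bias iteration*. It stops when no edge is improving. This is the standard multichain scheme (Puterman 1994), which Proposition 1.1 concerns.

**Lemma 2.1.** *Let $\pi'$ arise from $\pi$ by switching some states to improving edges. Then $V^{\pi'}(s)\ge Q^\pi(\pi'(s))\ge V^\pi(s)$ for all $s$. If $\pi'$ has a cycle that $\pi$ lacks, the gain of every state on it strictly increases.*

*Proof.* The function $g^\pi$ does not decrease along edges of $\pi'$, so it is constant on each cycle of $\pi'$. On an edge $e=(s,s')$ of $\pi'$ along which it is constant,
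$$R(e)-g^\pi(s)+h^\pi(s')-h^\pi(s)\ge0,$$
strictly if $s$ was switched. Summing round a cycle proves the last claim, and also gives $g^{\pi'}\ge g^\pi$.

Let $s'$ follow $s$ under $\pi'$. If $g^{\pi'}(s')>g^\pi(s')$, we are done. Otherwise $g^\pi$ is constant on the $\pi'$-path from $s'$, and this path ends in an old cycle, whose biases are unchanged. Summing along the path gives $h^{\pi'}(s')\ge h^\pi(s')$. ∎

### 2.2 Howard's PI

- **Gain-first HPI** is the greedy instance of the scheme above. In a gain iteration, every state with a gain-improving edge takes an edge to a successor of largest gain. In a bias iteration, every state takes an edge of largest $Q^\pi$.
- **Lexicographic HPI** lets every state take an edge of largest $Q^\pi$ in every iteration. This is the form studied by Asadi, Chatterjee and de Raaij (2025).

Both keep the current action when it is among the best. We call an iteration *full* if it belongs to lexicographic HPI or is a bias iteration of gain-first HPI.

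## 3 Related Work

Hansen and Zwick (2010) proved a quadratic lower bound for HPI on dense DMDPs with very large rewards. Asadi, Chatterjee and de Raaij (2025) obtained $\Omega(n^2)$ iterations with $\Theta(n^2)$ edges and $W=O(n^2)$. They also state an upper bound of $O(n^3W)$. We therefore make no claim of novelty for the upper bound in part 1 of Theorem 1.2, although we prove it. The upper bound in part 2 improves on theirs.

Zhong and Ye (2026) proved an $\exp(\Omega(n))$ lower bound under average reward, using four actions and $O(n)$-bit rewards. Thus some exponential dependence on $b$ is necessary. They also showed that HPI is polynomial under average reward when $b=O(\log n)$, but can be superpolynomial under discounting even for constant $b$. For average reward, our results give the base of the exponential in $b$ and the exact order in $n$. Like their discounted construction, ours uses two cycles that overtake each other.

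Several of our tools have precedents:

- Our lanes are relatives of the deceleration lanes of Friedmann (2009) and Fearnley (2010).
- Fearnley and Savani (2015, 2016) simulated circuits by PI, in stochastic MDPs and in games.
- The halving offsets of Section 6 follow classical exponential examples, such as those of Johnson (1973) and Melekopoglou and Condon (1994).
- Dividing a run at the creation of cycles is a familiar device (Post and Ye 2015).

## 4 Lower Bounds for Howard's PI

Sections 4.1 and 4.2 prepare the ingredients, and Section 4.3 defines the DMDP. Sections 4.4 and 4.5 trace HPI on it. Section 4.6 counts states and iterations.

### 4.1 Chains and lanes

A *chain* $[\ell,r]$ is a path of $\ell$ edges with total reward $r$, whose interior states have one action. It exists whenever $r\in[0,\ell]$ is a multiple of $1/W$, and it acts as a single edge of weight $r-g\ell$. Edges have reward $0$ unless we say otherwise.

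A *lane* of length $\ell$, with *exit* $u_0$ and *side* $\bar u$, consists of states $u_1,\dots,u_\ell$. State $u_j$ has a *forward* edge to $u_{j-1}$ and an edge to $\bar u$. The *head* of the lane is $u_\ell$. The lane has *level* $l$ if exactly $u_1,\dots,u_l$ use their forward edges. It is *open* if $l=\ell$.

**Lemma 4.1.** *Suppose all gains are positive, and a full iteration is applied to a lane of level $l$.*

1. *If $g(u_0)>g(\bar u)$, or both gains equal $g$ and $h(u_0)-h(\bar u)>(\ell-1)g$, the lane* advances *to level $\min(l+1,\ell)$.*
2. *If $V(u_0)<V(\bar u)$, the lane* resets *to level $0$.*

*In a gain iteration of HPI, the same holds if $g(u_0)\ne g(\bar u)$. If these gains are equal, the lane is unchanged.*

*Proof.* State $u_j$ compares $u_{j-1}$ with $\bar u$. For $j\le l+1$, we have $V(u_{j-1})=(g(u_0),\,h(u_0)-(j-1)g(u_0))$. For $j>l+1$, state $u_{j-1}$ has the same gain as $\bar u$ and a smaller bias. ∎

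### 4.2 The target gains

Let $X$ be a large power of two, and put $K=2\log_2X+b+1$. Assume $K\le X$. Call an integer pair $(p,q)$ *eligible* if
$$90X\le q<91X,\qquad \tfrac{30}{90}Wq\le p\le\tfrac{31}{90}Wq.$$
Let $g_1<\dots<g_F$ be the distinct numbers $1-p/(qW)$ given by eligible pairs. They all lie in $(1/2,3/4)$.

**Lemma 4.2.** *At least $WX^2/4$ eligible pairs are coprime. Hence $F\ge WX^2/4$.*

*Proof.* For each of the $X$ values of $q$, the range of $p$ has length between $WX$ and $1.02WX$. So there are at least $WX^2$ eligible pairs. The number with a common factor is at most
$$\sum_{u=2}^{91X}\Big(\frac Xu+1\Big)\Big(\frac{1.02WX}{u}+1\Big)\le0.66\,WX^2+O(WX\log X).\qquad∎$$

For an eligible pair, $0\le p-30XW<2XW$. Its *code* $\xi\in\{0,1\}^K$ consists of the $\log_2X$ binary digits of $q-90X$ and the $\log_2X+b+1$ digits of $p-30XW$. Its *record* consists of the code, the complement of the code, the constants $0$ and $1$, and the binary expansions of $q$, $\lfloor p/q\rfloor$ and $p\bmod q$.

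**Lemma 4.3.** *There is a circuit that maps any record for $g_\nu$, with $\nu<F$, to a record for $g_{\nu+1}$. Its gates compute implications. They form an even number $d\ge2$ of layers, each reading only the preceding layer. For an absolute constant $c_0\ge1$, we have $d\le(\log X)^{c_0}$, and there are at most $K(\log X)^{c_0}$ gates.*

*Proof.* Let $\rho=p\bmod q$. We first find the largest fraction $\rho'/q'<\rho/q$ with $90X\le q'<91X$.

Integer feasibility of a rational linear system in a fixed number of variables is decidable in polynomial time (Lenstra 1983). So, for a rational $\theta$, we can test whether some $(\rho',q')$ with $q'$ in range satisfies $\theta q'\le\rho'$ and $q\rho'\le\rho q'-1$. Distinct candidate fractions differ by more than $(91X)^{-2}$. Binary search on $\theta\in[-1,1]$, and then on $q'$ and $\rho'$, therefore finds the answer. The input has $O(\log X)$ bits, so this step has a circuit of size $\mathrm{polylog}(X)$.

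The next pair is $(\lfloor p/q\rfloor q'+\rho',\,q')$. Its integer part is $\lfloor p/q\rfloor$, or one less if $\rho'<0$. Its record can thus be computed by $O(\log X)$ additions and subtractions of $O(K)$-bit numbers. Each has a circuit of size $O(K)$ and depth $O(\log K)$ (Ladner and Fischer 1980).

Finally, implication and the two constants express negation, disjunction and copying. Inserting copies makes the circuit layered, and multiplies its size by at most the order of its depth. ∎

Fix a record for $g_1$ and apply the circuit repeatedly. This defines *record $\nu$* and its code $\xi^\nu$ for every $\nu\le F$.

### 4.3 The DMDP

Put $\tau=2d$ and $D=1000X$, and assume
$$\tau^2\le X,\qquad K(2\tau+6)\le X/2. \tag{2}$$
The constructions for the two algorithms differ only in the following parameters.

| | $\Lambda$ | $L$ | $L'$ |
|---|---|---|---|
| Gain-first | $X$ | $2\tau+5$ | $\tau+2$ |
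| Lexicographic | $\lfloor X/(4K)\rfloor$ | $2\tau+2\Lambda+6$ | $\tau+\Lambda+2$ |

In both cases $KL\le X$ and $1\le\Lambda\le X$. For $i\in\{0,1\}$, write $\bar\imath=1-i$.

The DMDP has four kinds of parts. Two *rings*, with roots $r_0$ and $r_1$, contain the cycles. Two *portals* delay the spread of a new gain. Four *rails* supply timing signals. The *registers* evaluate the circuit.

**Portals.** Portal $i$ is a lane of length $\Lambda$ with exit $r_i$ and head $P_i$. Its side begins a chain $[3D,0]$ to $P_{\bar\imath}$.

**Rails.** There is a state $Z_{\epsilon,\beta}$ for each $\epsilon,\beta\in\{0,1\}$. It has a schedule $\sigma_{\epsilon,\beta}$ on $\{1,\dots,\tau\}$. For $0\le j<d$ and $\epsilon=j\bmod2$, set
$$\sigma_{\epsilon,0}(2j+1)=\sigma_{\epsilon,0}(2j+2)=\sigma_{\epsilon,1}(2j+2)=-2.$$
All other entries are $0$.

A rail with schedule $\sigma$ is built from its own *sources* $v_2,\dots,v_\tau$. Source $v_s$ has edges to two private states $a_0,a_1$, its *arms*. Arm $a_i$ chooses between

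- a *normal* chain $[4D,\,3s+\sigma(s)]$ to $P_i$, and
- a *dip* chain $[4D+s\tau,\,0]$ to $P_{\bar\imath}$.

For the rail $Z_{0,0}$ alone, the dip chains are $[6D+s\tau,0]$ instead.

Let $H_2=v_2$. For $3\le s\le\tau$, let $H_s$ be the head of a lane of length $s-2$ with exit $v_s$ and side $H_{s-1}$. The rail is the state $H_\tau$.

**Registers.** Identify the circuit's outputs with its inputs, so that the layers are numbered $0,\dots,d-1$ cyclically. A gate $y=(y_0\Rightarrow y_1)$ in layer $j$ becomes a state $y$, called a register, with edges to two private *ports*. Port $\beta$ has an edge to the rail $Z_{j\bmod2,\,\beta}$, and a *link* of reward $\beta$ to $y_\beta$. The register *stores* $\beta$ when it uses port $\beta$.

Let $y_{\kappa,\beta}$ be the register of layer $0$ whose record bit is $1$ exactly when $\xi_\kappa\ne\beta$.

**Rings.** In ring $i$, the root $r_i$ chooses between an *escape* chain $[5D,0]$ to $P_{\bar\imath}$ and a *padding* chain to a state $J_1$.

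For $1\le\kappa\le K$, the *junction* $J_\kappa$ has edges to the heads of two lanes $(\kappa,0)$ and $(\kappa,1)$ of length $L$. The side of lane $(\kappa,\beta)$ is a private state, its *valve*. The valve chooses between an edge to $y_{\kappa,\beta}$ and a *fallback* chain $[7D,0]$ to $r_i$.

The exit of lane $(\kappa,\beta)$ begins a chain to $J_{\kappa+1}$. This chain has $4(L+8)$ edges of reward $1$, followed by:

- $\beta2^j$ more edges of reward $1$, if $\kappa$ is the digit of value $2^j$ in $q-90X$;
- a chain $[\ell,\ \ell-\beta2^j/W]$ with $\ell=4\lceil2^j/W\rceil$, if $\kappa$ is the digit of value $2^j$ in $p-30XW$.

At any gain below $3/4$, the whole chain has weight greater than $L+8$.

Finally, $J_{K+1}$ is the head of the *guard*, a lane of length $\tau$ with exit $r_i$ and side $Z_{0,1}$.

Each $\xi\in\{0,1\}^K$ gives a cycle
$$C_i(\xi):\quad r_i\to J_1\to\text{lane }(1,\xi_1)\to J_2\to\dots\to J_{K+1}\to\text{guard}\to r_i.$$
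Apart from the padding, $C_i(0)$ has at most $K(5L+37)+16X+\tau\le59X$ edges. At most $3X$ of these have reward $0$, and the rest have reward $1$. We can therefore choose the padding so that $C_i(0)$ has $90X$ edges and reward $60X$.

If $\xi$ is the code of $(p,q)$, then $C_i(\xi)$ has $q$ edges and reward $q-p/W$. Thus $C_i(\xi^\nu)$ has mean $g_\nu$.

**Epochs.** A ring is *set to $\xi$ at level $l$* if:

- each $J_\kappa$ with $\kappa\le K$ points to lane $(\kappa,\xi_\kappa)$;
- these lanes and the guard are open;
- the other $K$ lanes, called *idle*, have level $l$.

With $i=\nu\bmod2$, a policy *starts epoch $\nu$* if it satisfies the following conditions.

- **(S1)** Portal $i$ is open, and portal $\bar\imath$ has level $0$.
- **(S2)** All arms use their chains to $P_i$. Every source points to its arm $a_{\bar\imath}$. All lanes in the rails are open.
- **(S3)** Ports in even layers use their rails, and ports in odd layers use their links. Layer $0$ stores record $\nu+1$.
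- **(S4)** Ring $i$, the *leading* ring, is set to $\xi^\nu$ at level $L'$. Its root uses the padding.
- **(S5)** Ring $\bar\imath$, the *trailing* ring, is set to $\xi^{\nu-1}$ at level $L-1$. Its root uses the escape, and its valves point to registers.

### 4.4 Behaviour of the rails and registers

Fix $2\le\nu\le F-2$, and let the policy at time $1$ start epoch $\nu$. Put $g=g_\nu$ and $U=gD>500X$.

Write $x\approx y$ for $|x-y|\le100X$. Numbers that are $\approx$ different multiples of $U$ differ by more than $300X$, which exceeds the length of every lane.

Call a time *regular* if (S1) holds and $C_i(\xi^\nu)$ is the policy's only cycle. All gains then equal $g$, so the next iteration is full. We shift all biases by a common constant so that
$$h(P_i)=0,\qquad h(P_{\bar\imath})=-3U-g. \tag{3}$$
The next two lemmas apply for as long as all times have been regular.

**Lemma 4.4.** *There are numbers $z_t$, with $|z_t+4U|\le4X$, such that at time $t$*
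$$h(Z_{\epsilon,\beta})=z_t+\sigma_{\epsilon,\beta}(\min(t,\tau)).$$
*The one exception is that $h(Z_{0,0})=z_1-2U$ at time $1$. The arms never switch. From time $\tau$ on, every source points to $a_i$ and all lanes in the rails are open.*

*Proof.* A normal chain outweighs the corresponding dip chain by an amount in $(0,3U)$. By (3), both arms keep their chains to $P_i$, and $a_i$ has the larger bias. So each source follows a dip chain at time $1$ and a normal chain afterwards.

The path from $H_s$ that takes side edges to $H_{s'}$, and then forward edges to $v_{s'}$, has $s-2$ edges for every $s'\le s$.

At time $1$, all lanes are open. This gives the claim with $z_1=-4U-g(\tau^2+\tau-1)$. Also,
$$h(v_s)=h(v_{s-1})-\tau g<h(v_{s-1})-(s-3)g=h(H_{s-1}),$$
so every lane resets.

Suppose that at time $t\ge2$ each lane $s$ has level $\min(t,s)-2$. Then $H_s$ leads to $v_{\min(t,s)}$. This gives the claim with $z_t=-4U+3\min(t,\tau)-g(\tau-1)$. Since $3s+\sigma(s)$ is strictly increasing, $h(v_s)-h(H_{s-1})>(s-3)g$. Hence every lane advances, which completes the induction. ∎

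**Lemma 4.5.**

1. *At time $1$, a register in layer $0$ has bias $z_1-2g$ if it stores $1$, and $z_1-2g-2U$ otherwise.*
2. *At each time $t\ge2$, all registers have biases in $[z_t-5,z_t]$.*
3. *Each iteration leaves all ports of at least one parity on their rails.*
4. *From time $\tau+1$ on, (S3) holds with record $\nu+2$.*

*Proof.* Let $\epsilon=j\bmod2$, and write $z$ for the current $z_t$. Suppose that at time $2j+1$ the ports of parity $\epsilon$ use rails and the others use links. This holds for $j=0$.

*Time $2j+1$.* A register of parity $\epsilon$ has bias $z-2g$ if it stores $1$. If it stores $0$, its bias is lower by $2$, or by $2U$ when $j=0$.

A register $y$ of the other parity compares $1+h(y_1)$ with $h(y_0)$. It therefore comes to store $0$ exactly when $y_0$ stores $1$ and $y_1$ stores $0$. This evaluates its gate. Its ports compare a rail edge worth $z-g$ with a link worth at most $z+1-3g$. Since $g>1/2$, they move to their rails.

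*Time $2j+2$.* The two rails of parity $1-\epsilon$ have equal bias $z$. Registers of that parity have bias $z-2g$, face a tie, and keep their bits.

A port of parity $\epsilon$ compares a rail edge worth $z-2-g$ with a link worth at least $z-3g$, and takes the link. Whichever edges these ports currently use, registers of parity $\epsilon$ have bias at most $\max(z-2-2g,\ z+1-4g)<z-2g$. So ports of parity $1-\epsilon$ stay on their rails.

This establishes the supposition for $j+1$, with layer $j+1$ evaluated. At times after $\tau$, the analysis of time $\tau$ repeats. Finally, for $t\ge2$, the cases above place every register's bias between $z-2-4g$ and $z$. ∎

### 4.5 One epoch

**Lemma 4.6.** *After $\tau+\Lambda+3$ iterations, HPI reaches a policy that starts epoch $\nu+1$.*

*Proof.* We first show, by induction on time, that times $1,\dots,\tau+2$ are regular. A simple path within a ring that avoids escapes and fallbacks has weight at most $70X$ in absolute value. Together with Lemmas 4.4 and 4.5, this justifies each use of $\approx$ below.

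*The leading ring at regular times.* We have $h(r_i)=\Lambda g\le X$, so the states of the cycle and all lane exits have bias $\approx0$. The valves, the guard's side and the escape are all worth less than $-3U$. So are the heads of idle lanes that are not open.

Thus the idle lanes advance, and the cycle persists as long as none of them is open. Their level at time $\tau+3$ is $L'+\tau+2\le L-1$. From time $2$ on, each valve prefers its register ($\approx-4U$) to its fallback ($\approx-7U$).

*The trailing ring at time $1$.* The root has bias $-5U$. It keeps its escape, because $C_{\bar\imath}(\xi^{\nu-1})$ has negative weight at gain $g$. All exits have bias $\approx-5U$.

The guard's side has bias $\approx-4U$, so the guard resets. The valve of lane $(\kappa,\beta)$ has bias $\approx-6U$ if $\beta=\xi^{\nu+1}_\kappa$, and $\approx-4U$ otherwise. Every such lane has level at least $L-1$. Hence, at time $2$, the lanes chosen by $\xi^{\nu+1}$ are open and the others have level $0$.

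*The trailing ring at times $2\le t\le\tau+2$.* While the guard is not open, we claim that $h(J_\kappa)\ge z_t-8$ for all $\kappa$. This holds for $J_{K+1}$, which uses its side edge.

Suppose it holds for $J_{\kappa+1}$. Then the exits of lanes $(\kappa,0)$ and $(\kappa,1)$ have bias above $z_t+L$. Their valves have bias at most $z_t$, so both lanes advance. The head of an open lane has bias above $z_t$. The head of any other lane has bias in $[z_t-5-2g,\,z_t]$. This proves the claim for $J_\kappa$, and shows that $J_\kappa$ selects the open lane. The other lane has level $t-2<L$.

At the root, the padding is worth $\approx-4U$, so the root uses it from time $3$ on. At time $2$, the root still has bias $-5U$, so the guard stays at level $0$. From time $3$ on, the junctions follow $\xi^{\nu+1}$, and
$$h(r_{\bar\imath})-h(Z_{0,1})=w\big(C_{\bar\imath}(\xi^{\nu+1})\big)+(\tau-1)g>(\tau-1)g.$$
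So the guard has level $t-3$ at time $t\ge3$. It opens at time $t^*=\tau+3$.

*Regularity.* At all these times, $h(r_{\bar\imath})<-3U$. The trailing fallbacks are therefore worth less than $-10U$, and the valves keep their registers, as we assumed. The side of portal $\bar\imath$ has bias $-3U$, so this portal stays at level $0$. Portal $i$ stays open.

No cycle forms among the registers, by Lemma 4.5. None forms in the trailing ring until its guard opens. This completes the induction.

At time $t^*$, there are exactly two cycles, of means $g_\nu$ and $g_{\nu+1}$. Ring $\bar\imath$ is set to $\xi^{\nu+1}$ at level $\tau+1$. We now follow the remaining $\Lambda+1$ iterations.

*Portal $\bar\imath$.* Its exit has the new gain and its side has the old gain. It advances in each iteration, and opens at time $t^*+\Lambda$. These switches are gain-improving, as are those of the handover below. For gain-first HPI, all $\Lambda+1$ iterations are therefore gain iterations.

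*Ring $\bar\imath$.* In the first iteration, its valves take their fallbacks, which have the new gain, and its idle lanes advance. Afterwards, the valves have the new gain and lie $7g_{\nu+1}D$ below the root. Every edge leaving the new cycle thus has either a smaller gain or a much smaller bias, and the cycle persists.

The idle lanes advance $\Lambda$ more times under lexicographic HPI, and no more under gain-first HPI. In both cases they end at level $L'$.

*The remaining states.* Ring $i$, portal $i$, the rails and the registers can reach ring $\bar\imath$ only through $P_{\bar\imath}$. Before time $t^*+\Lambda$, that state uses its side edge, so (3) still holds. Under lexicographic HPI, these parts therefore continue as at regular times. Under gain-first HPI, they do not change.

*The handover.* At time $t^*+\Lambda$, state $P_{\bar\imath}$ has the new gain, but no chain to it has yet been selected. In the last iteration, $r_i$ takes its escape, portal $i$ resets, and all arms take their chains to $P_{\bar\imath}$.

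The other two-action states in these parts still see old gains and behave as before. In particular, the sources keep $a_i$, and (S3) holds with record $\nu+2$. The idle lanes of ring $i$ end at level $L'+\tau+2$ under gain-first HPI, and at level $L'+\tau+\Lambda+3$ under lexicographic HPI. Both equal $L-1$.

Conditions (S1)–(S5) now hold for epoch $\nu+1$. ∎

### 4.6 Proof of the lower bounds in Theorem 1.2

Each chain of length at least $3D$ ends in one of $P_0,P_1,r_0,r_1$, and has integer reward at most $3\tau$. Place this reward on the first edges of the chain. Chains with the same endpoint can then share their zero-reward tails, which changes no gain or bias. The DMDP then has
$$O\big(X+\tau^2+K(\log X)^{c_0}\big)$$
states, each with at most two actions.

Take $c=c_0+1$ in (1). We can choose $X=\Theta(n)$ so that (2) holds and there are at most $n$ states. Add one-action states pointing to $r_0$ to reach exactly $n$.

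Begin with a policy that starts epoch $2$. By Lemmas 4.2 and 4.6, HPI performs at least $(F-3)\Lambda=\Omega(n^2W\Lambda)$ iterations. Here $\Lambda=\Theta(n)$ for gain-first HPI, and $\Lambda=\Theta(n/(b+\log n))$ for lexicographic HPI. ∎

## 5 Upper Bounds for Howard's PI

In this section, $\Gamma$ is a strongly connected component, with $m$ states, of an arbitrary DMDP of bit-size at most $b$.

### 5.1 Created cycles and stable means

**Lemma 5.1.** *A run of either form of HPI creates at most $2m^2W$ cycles in $\Gamma$.*

*Proof.* When a cycle of mean $g$ is created, the gain of each of its states rises to $g$, by Lemma 2.1. This happens at most once per state, so created cycles of equal mean are disjoint. If $gW$ has reduced denominator $q$, each of them has at least $q$ states. The total is at most $\sum_{q\le m}(qW+1)\,m/q\le2m^2W$. ∎

Call $g$ *$\ell$-stable* if $\Gamma$ has a cycle $C$ of mean $g$, and a function $h$ on the states of $C$, such that
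$$h(x)\ge R(\omega)-g|\omega|+h(y)$$
for every walk $\omega$ of at most $\ell$ edges from $x\in C$ to $y\in C$. The walk may leave $C$.

**Lemma 5.2.** *For every integer $\lambda\ge1$, at most $\lambda e^{m/\lambda}$ numbers are $4\lambda$-stable.*

*Proof.* For $Y\subseteq\Gamma$, consider the closed walks that split into pieces of at most $4\lambda$ edges with endpoints in $Y$. Let $\mu(Y)$ be the supremum of their means.

Let $C$ witness that $g$ is $4\lambda$-stable. If $Y\subseteq C$, summing the defining inequalities gives $\mu(Y)\le g$. If $Y$ is also nonempty, and its consecutive members are at most $4\lambda$ apart on $C$, then $C$ itself gives $\mu(Y)=g$.

Give each set $Y$ mass $\lambda^{-|Y|}$. The total mass is $(1+1/\lambda)^m\le e^{m/\lambda}$. It suffices to show that the sets with $\mu(Y)=g$ have mass at least $1/\lambda$.

If $|C|<\lambda$, a singleton in $C$ suffices. Otherwise, cut $C$ into consecutive blocks $B$ with $\lambda\le|B|<2\lambda$. Every set consisting of one state from each block has $\mu(Y)=g$. These sets have total mass $\prod_B(|B|/\lambda)\ge1$. ∎

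### 5.2 Proof of the upper bounds in Theorem 1.2

**Full iterations.** Order the components so that edges leaving a component go to earlier ones. Charge to $\Gamma$ the iterations after the last switch in any earlier component, up to the last switch in $\Gamma$. Every iteration is charged to some component. During this period, the out-neighbours of $\Gamma$ have fixed gains and biases.

Let $G_t$ be the largest gain in $\Gamma$ at time $t$. After one full iteration, $G_t$ is at least the largest gain $G^{\rm out}$ of an out-neighbour, where $G^{\rm out}=-\infty$ if there is none. We count from that point. Thereafter, $G_t$ can increase only when a cycle is created in $\Gamma$.

Suppose $G_t=G$ throughout $[t_0,t_1]$, and this interval contains $f$ full iterations. Let $\omega$ be a walk of at most $f$ edges from $x$ to $y$, lying in $\Gamma$ except possibly for $y$. Suppose $y$ has gain $G$ at time $t_0$. Apply Lemma 2.1 to the edges of $\omega$ from last to first, one per full iteration. It follows that $x$ has gain $G$ at time $t_1$, and
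$$h_{t_1}(x)\ge R(\omega)-G|\omega|+h_{t_0}(y). \tag{4}$$

*Each value $G$ lasts for $O(m)$ full iterations.* After $m$ of them, all of $\Gamma$ has gain $G$, by strong connectivity. No cycle is then created in $\Gamma$ while $G_t=G$.

Consider the last policy of the period with $G_t=G$. From each state of $\Gamma$, it reaches one of its cycles, or an out-neighbour, within $m$ edges. The bias at that endpoint has been constant since all gains became $G$. By (4), after $m$ further full iterations, every state of $\Gamma$ already has its bias under this last policy.

Since a switch strictly increases $V$, another full iteration with $G_t=G$ would switch nothing in $\Gamma$. In that case $\Gamma$ would never switch again.

*Most values last much less.* Put $N=3m^2W$ and $\lambda=\lceil2m/\ln N\rceil$. By Lemma 5.1, the iterations that create cycles in $\Gamma$ divide the period into at most $N$ intervals. On each interval, $G_t$ is constant.

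Suppose an interval contains at least $4\lambda$ full iterations, and its value is $G\ne G^{\rm out}$. Its last policy has a cycle of mean $G$ in $\Gamma$. This cycle was present throughout the interval, with constant biases. By (4), $G$ is $4\lambda$-stable.

By Lemma 5.2, these long intervals involve at most $1+\lambda\sqrt N$ values of $G$. As $m\le\sqrt N$, the number of full iterations charged to $\Gamma$ is
$$O(\lambda N)+O(m)\,(1+\lambda\sqrt N)=O\Big(m^2W+\frac{m^3W}{\ln(3m^2W)}\Big).$$

The function $m^2/\ln(3m^2W)$ is increasing, and $b\le n$. Summing over components gives $O(n^32^b/(b+\log n))$ full iterations. This proves part 2.

**Gain iterations.** A gain iteration creates no cycle, since the old gain is nondecreasing along the new policy's edges and increases along switched ones. After $n$ consecutive gain iterations of HPI, each state has the largest initial gain among the states reachable from it. No gain-improving edge then remains.

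A bias iteration that creates no cycle changes no gain. So every block of gain iterations, except possibly the first, follows the creation of a cycle. By Lemma 5.1, there are $O(n^3W)$ gain iterations. This proves part 1. ∎

## 6 Lower Bound for General Policy Iteration

We extend the gain-first DMDP of Section 4. Let $I=\log_2X-c_1$, where $c_1\ge1$ is a sufficiently large integer constant.

### 6.1 Small offsets from short paths

Our counter needs path weights that differ by much less than one unit of reward. We obtain them by varying path lengths.

For $1\le j\le I$, put
$$n_j=I+1-j,\qquad M_j=2^{j+1}n_j^2,\qquad \bar\ell_j=2^{j+2}n_j^6/\delta,\qquad\text{where }\delta=1/2400.$$
Then $M_j\le5\cdot2^I$ and $\sum_j\bar\ell_j=O(2^I)$.

**Lemma 6.1.** *For at least $WX^2/8$ of the gains $g=g_\nu$, there are integers $\rho_j,\ell_j$ with $|\ell_j|\le\bar\ell_j$ such that the numbers $\theta_0=1$ and $\theta_j=\rho_j-gW\ell_j$ satisfy*
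$$0<\theta_j\le\theta_{j-1}/2\qquad(1\le j\le I).$$

*Proof.* Let $\|\cdot\|$ denote distance to the nearest integer. Call a coprime eligible pair *bad* if $\|up/q\|<\delta/(n_j^2M_j)$ for some $j$ and some integer $1\le u\le M_j$. This distance is nonzero, because $u<q$.

Fix $q$ and $u$. Among $q$ consecutive integers $p$, at most $2\varepsilon q$ satisfy $0<\|up/q\|<\varepsilon$. Indeed, $up\bmod q$ takes each multiple of $\gcd(u,q)$ exactly $\gcd(u,q)$ times. The eligible values of $p$ are covered by $W$ such ranges. So the number of bad pairs is at most
$$X\cdot W\cdot2\cdot91X\cdot\delta\sum_j n_j^{-2}\le WX^2/8.$$
By Lemma 4.2, at least $WX^2/8$ coprime pairs remain, and they give distinct gains.

Fix one of them. By Dirichlet's approximation theorem, some $1\le u\le M_j$ satisfies $\eta:=\|ugW\|=\|up/q\|<1/M_j$. Let $\theta_j$ be the largest integer multiple of $\eta$ not exceeding $\theta_{j-1}/2$. It has the required form, and by induction
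$$2^j\theta_j\ge1-\sum_{j'\le j}\frac{2^{j'}}{M_{j'}}\ge1-\frac{\pi^2}{12}>0.$$
Since the pair is not bad, $|\ell_j|\le u\,2^{-j}/\eta\le2^{-j}n_j^2M_j^2/\delta=\bar\ell_j$. ∎

Call these gains *good*. Extend the sequence by setting $\theta_j=2^{-j}$ for $j_0\le j\le0$, where $j_0=-(I+b)$.

### 6.2 A resettable counter

Let $x=Z_{0,0}$, and let $y$ begin a new chain $[D,0]$ to $Z_{0,1}$. Throughout the epochs of Section 4, $x$ and $y$ have equal gains. By Lemma 4.4, $h(x)-h(y)$ equals $-U$ at time $1$ of each epoch, and $+U$ at time $2$.

The counter has stages $j_0,\dots,I$. Stage $j$ has two *tracks*, beginning at states $A_j$ and $B_j$.

- For $j\le0$, the tracks are chains of length $\lceil\theta_j/W\rceil$. The track of $A_j$ has reward $0$, and that of $B_j$ has reward $\theta_j/W$.
- For $j\ge1$, the tracks are identical series of binary choices between chains. Some choices are between $[1,0]$ and $[1+2^t,0]$. The others are between $[\lceil2^t/W\rceil,0]$ and $[\lceil2^t/W\rceil,2^t/W]$. We include enough values of $t$ to add any length up to $\bar\ell_j$, and any multiple of $1/W$ up to $\bar\ell_j+1$ as reward. This takes $O(\bar\ell_j+K)$ states.

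At a good gain, the choices can be set so that the track of $B_j$ outweighs that of $A_j$ by exactly $\theta_j/W$.

The tracks of stage $j_0$ end at $x$. Each other track ends in its own *selector*, which has edges to $A_{j-1}$ and $B_{j-1}$. We also add $X$ *watchers*, each with edges to $A_I$ and $B_I$.

Finally, every action of these two-action states is made to begin with a zero-reward edge to a private *breaker*. The breaker either continues *forward* along the original action, or takes an edge to $y$.

The counter is acyclic and has $O(X)$ states. Its paths to $x$ or $y$ have $O(2^I+IK)$ edges. By (1) and the choice of $c_1$, this is at most $D/4$. The weights of two such paths therefore differ by less than $U$. Hence any path to $y$ beats any path to $x$ at time $1$, and the reverse holds at time $2$.

No edge enters the counter from the original DMDP, and the counter never has a gain-improving edge. So the run of Section 4, with the counter left untouched, remains a valid run of PI. At times $1$ and $2$, all gains are equal, and we may insert any bias iterations within the counter.

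**Lemma 6.2.** *Suppose all breakers point forward at time $1$. By inserting iterations at times $1$ and $2$, we can reach any setting of the counter in which all breakers point forward.*

*Proof.* At time $1$, every breaker leads to $x$. Switch them all to $y$.

At time $2$, process the other two-action states in reverse topological order. For each, switch the breaker of its desired action forward. Next switch the state to that action, if necessary. Then switch its other breaker forward. Each switch replaces a path to $y$ by a path to $x$, and so is improving. ∎

**Lemma 6.3.** *In an epoch with a good gain, we can insert at least $X\cdot2^{2I+b}$ iterations, ending with all breakers forward.*

*Proof.* Use Lemma 6.2 to realise the offsets $\theta_j/W$, and to point every selector and watcher to its $A$-state. Put $\Delta_j=W\,(h(B_j)-h(A_j))$.

We claim that some sequence of improving switches, among the selectors of stages up to $j$, passes $2^{j-j_0+1}-1$ *checkpoints*. At successive checkpoints, $\Delta_j\ge\theta_j$ and $\Delta_j\le-\theta_j$ hold alternately. The first checkpoint is the initial setting, where $\Delta_j=\theta_j$. For $j=j_0$, nothing more is needed.

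For $j>j_0$, follow the sequence for stage $j-1$, pausing at each of its checkpoints. Both selectors of stage $j$ then point to the worse of $A_{j-1}$ and $B_{j-1}$. Switch the selector on the track of $A_j$, which gives
$$\Delta_j=\theta_j-|\Delta_{j-1}|\le-\theta_j.$$
Then switch the selector on the track of $B_j$, which restores $\Delta_j=\theta_j$. Each old checkpoint thus gives two new ones, in addition to the initial one. This proves the claim.

At every checkpoint of stage $I$, all $X$ watchers have an improving edge. Switch them one per iteration. ∎

### 6.3 Proof of Theorem 1.3

Choose $X=\Theta(n)$ so that the extended DMDP has at most $n$ states, and pad it as before. Every state has at most two actions. Begin at the start of epoch $2$, with all breakers forward. By Lemmas 4.6, 6.1 and 6.3, some run of PI has at least
$$\Big(\frac{WX^2}{8}-3\Big)\cdot X\cdot2^{2I+b}=\Omega(n^54^b)$$
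iterations. Proposition 1.1 gives the matching upper bound. ∎

## 7 Conclusion

In the range (1), the average-reward bound of Mukherjee and Kalyanakrishnan cannot be improved for the PI family by more than a constant factor. In the worst case, Howard's rule saves a factor of order $n^22^b$. Improving gains and biases together saves a further factor of order $b+\log n$.

The run in Theorem 1.3 uses switches chosen for the purpose, and we do not know whether a natural rule is equally slow. We also leave open the exact order for bit-sizes beyond (1). Our results do not address the tightness of the subexponential bound under discounting.

## References

- Asadi, A.; Chatterjee, K.; and de Raaij, J. 2025. Lower bound on Howard policy iteration for deterministic Markov decision processes. arXiv:2506.12254.
- Dasdan, A. 2004. Experimental analysis of the fastest optimum cycle ratio and mean algorithms. *ACM TODAES* 9(4).
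- Fearnley, J. 2010. Exponential lower bounds for policy iteration. *ICALP*.
- Fearnley, J.; and Savani, R. 2015. The complexity of the simplex method. *STOC*.
- Fearnley, J.; and Savani, R. 2016. The complexity of all-switches strategy improvement. *SODA*.
- Friedmann, O. 2009. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.
- Hansen, T. D.; and Zwick, U. 2010. Lower bounds for Howard's algorithm for finding minimum mean-cost cycles. *ISAAC*.
- Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.
- Johnson, D. B. 1973. A note on Dijkstra's shortest path algorithm. *J. ACM* 20(3).
- Karp, R. M. 1978. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23.
- Ladner, R. E.; and Fischer, M. J. 1980. Parallel prefix computation. *J. ACM* 27(4).
- Lenstra, H. W. 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8(4).
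- Melekopoglou, M.; and Condon, A. 1994. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing* 6(2).
- Mukherjee, D.; and Kalyanakrishnan, S. 2025. Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. arXiv preprint, May 2025.
- Post, I.; and Ye, Y. 2015. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research* 40(4).
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Zhong, H.; and Ye, Y. 2026. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
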